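# IDENTIFICATION OF BOTH DISTRIBUTIONS IN RANDOM SUM MODELS WITH LIGHT, REGULAR TAILS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many data sets record totals and omit the items that make them up. An insurer may report the amount paid each month without the number of claims, and a rain gauge measures a day's rainfall without separating the showers. The usual model for such a total is the random sum $S_N=\sum_{i=1}^N X_i$, where $X_1,X_2,\ldots$ are independent copies of a random variable $X$ and the count $N$ is independent of them. As in Bakouch and Severini (2009), the laws of $N$, $X$ and $S_N$ are called the event, compounding and compound distributions.

The recovery of the compounding distribution from a sample of totals has mostly been studied with the event distribution known, or known up to a parameter. Buchmann and Grübel (2003) and van Es *et al.* (2007) treated Poisson counts. Bøgsted and Pitts (2010) and Belomestny *et al.* (2024) treated other known counts. Bakouch and Severini (2009) asked what can be learned when both distributions are unknown. They estimated the two means from known variance functions, and the compounding distribution from a parametric family for $N$. The closest earlier result known to us is due to Klonecki (1970). He showed that both distributions are identified if $X$ takes finitely many positive integer values and $N$ is mixed Poisson, with a mixing law whose characteristic function is entire.

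Write $R(w)=Ew^N$ and $L(z)=Ee^{zX}$, so that $S_N$ has moment generating function $R\circ L$. Two models cannot be told apart by a sample of totals exactly when

$$R_1(L_1(z))=R_2(L_2(z)). \tag{1.1}$$

Some solutions are evident. The summands can be collected in groups whose sizes have generating function $G$, which turns $(R\circ G,L)$ into $(R,G\circ L)$. The question is what other solutions exist.

The purpose of this paper is to solve (1.1) under tail conditions alone. We assume that the counts have all exponential moments and that the summands are non-zero, with tails lighter than Poisson tails. We also assume that $\log L_j(x)\sim c_jK(x)$ as $x\to\infty$, for a common regular function $K$. This covers bounded summands with a positive upper endpoint, for which $c_j$ is that endpoint, as well as Gaussian tails and Weibull tails of shape greater than one. The summands may be discrete, continuous or singular, and may take both signs.

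Under these conditions, theorem 3.1 shows that $c_1/c_2$ is rational and that every solution of (1.1) comes from a polynomial identity $A(L_1)=B(L_2)$ of one of two explicit types. It follows that *the compound distribution and the single number $c$ determine both the event distribution and the compounding distribution*. There is no exceptional set of models. Even $c$ need not be known if the counts are mixed Poisson, which extends Klonecki's theorem. Nor is it needed if $X$ is bounded and has a bounded density that stays away from zero near its positive upper endpoint. Uniqueness fails for geometric tails of $N$ and for Poisson tails of $X$, however favourable the constants.

Equation (1.1) has been studied in function theory. Ritt (1922) solved it when all four functions are polynomials, Lysenko (1996) when the inner functions are polynomials, and Pakovich (2010) when the outer ones are. Here all four may be transcendental. We borrow two ideas from that literature: the uniformization of the curve $R_1(w_1)=R_2(w_2)$ (see Pakovich, 2010, and also Eremenko and Rubel, 1996), and the group generated by the symmetries of the inner functions at infinity (Lysenko, 1996). In our setting the symmetries exist only on half-strips and have no power series. The main step, lemma 3.1, obtains their leading term from the positivity of the probabilities of $N$.

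Section 2 gives the assumptions and their first consequences. Section 3 solves (1.1). Section 4 treats identification and consistent estimation, and gives the counterexamples.

## 2. SOME PROPERTIES OF RANDOM SUMS WITH LIGHT TAILS

A *model* is a pair of distributions for a non-negative integer $N$ and a real $X$, with $\Pr(N=0)<1$ and $\Pr(X=0)=0$. The last condition is a normalization. Discarding zero summands changes $L$ and the argument of $R$ by affine maps, and leaves $S_N$ unchanged.

**Assumption 1**

$E\rho^N<\infty$ for every $\rho>0$.

Under assumption 1, $R$ is entire and strictly increasing on $[0,\infty)$, and $|R(w)|\le R(|w|)$.

**Assumption 2**

For every $C>0$, $\Pr(|X|>y)=O(e^{-Cy\log y})$ as $y\to\infty$.

Write $\|f\|_r=\max_{|z|=r}|f(z)|$. Under assumption 2, $E\exp\{C|X|\log(1+|X|)\}$ is finite for every $C$. Since $ry-Cy\log(1+y)\le re^{r/C}$ for $r,y\ge0$, the function $L$ is entire and

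$$\log\log\|L\|_r=o(r). \tag{2.1}$$

Fix a positive, twice continuously differentiable function $K$ on a right half-line, such that $K'>0$ and $0\le KK''\le C_0(K')^2$ for some constant $C_0$. In particular, $K(x)\to\infty$.

**Assumption 3**

There is $c\in(0,\infty)$ such that $\log L(x)\sim cK(x)$ as $x\to+\infty$.

We call $c$ the *tail constant*. If $X$ has essential supremum $M\in(0,\infty)$, the assumption holds with $K(x)=x$ and $c=M$. If $-\log\Pr(X>y)\sim by^\rho$ with $\rho>1$, Laplace's method gives it with $K(x)=x^{\rho/(\rho-1)}$ and $c=(1-1/\rho)(b\rho)^{-1/(\rho-1)}$.

We need three classical facts on entire functions; see Boas (1954) and Hayman (1964).

**(E1)** (Phragmén–Lindelöf.) If $f$ is non-constant and bounded on a line, then $\|f\|_r\ge e^{\delta r}$ for some $\delta>0$ and all large $r$.

**(E2)** (Pólya, 1926.) There is an absolute constant $\kappa>0$ such that $\|f\circ t\|_r\ge\|f\|_{\kappa\|t\|_{r/2}}$ whenever $t(0)=0$.

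**(E3)** (The $\cos\pi\rho$ theorem.) If $f$ is non-constant and of order zero, then $\limsup_{r\to\infty}\log\min_{|w|=r}|f(w)|/\log\|f\|_r=1$. In particular, $\min_{|w|=r}|f(w)|\ge r^{1/2}$ for arbitrarily large $r$.

Until the end of section 3, $(R_1,L_1)$ and $(R_2,L_2)$ are two models that satisfy (1.1) and assumptions 1-3, with the same $K$ and with tail constants $c_1,c_2$. Put $\alpha=c_2/c_1$.

**Lemma 2.1**

There are entire functions $t,U,V$ such that $L_1=U\circ t$ and $L_2=V\circ t$, the functions $U$ and $V$ have order zero, and $(U,V):\mathbb C\to\mathbb C^2$ is proper and one-to-one outside a countable set.

*Proof:*

The map $(L_1,L_2)$ takes its values in the closed analytic curve $\{R_1(w_1)=R_2(w_2)\}\subset\mathbb C^2$. Being non-constant, it lifts to a connected component $Z$ of the normalization of that curve. The map $Z\to\mathbb C^2$ is proper and one-to-one outside a countable set.

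The Riemann surface $Z$ is not compact, and it receives a non-constant holomorphic map from $\mathbb C$. By the uniformization theorem, it is $\mathbb C$ or $\mathbb C\setminus\{0\}$. Lifting to the universal cover gives entire $t,U,V$ with $L_1=U\circ t$, $L_2=V\circ t$ and $t(0)=0$. When $Z=\mathbb C\setminus\{0\}$, we take the covering to be the exponential function.

Both $L_1$ and $L_2$ are bounded on the strip $|\mathrm{Re}\,z|\le1$. By properness, the lift maps this strip into a compact subset of $Z$. If $Z=\mathbb C$, then (E1) gives, for some $\delta>0$,

$$\|t\|_r\ge e^{\delta r}\quad\text{for all large } r. \tag{2.2}$$

If $Z=\mathbb C\setminus\{0\}$, then $\mathrm{Re}\,t$ is bounded on the strip, so $t'$ is bounded on the imaginary axis. Suppose that $t'$ is constant. Then $t(z)=\beta z$ with $\beta$ real and non-zero. The lift $e^{\beta x}$ is one-to-one on the real line and leaves every compact subset of $Z$ as $x\to\pm\infty$. By properness and (1.1), $L_1(x)\to\infty$ in both directions. Every large value of $L_1$ is therefore taken at two real points, and by (1.1) the values of $L_2$ at those points agree. This is impossible, because $Z\to\mathbb C^2$ is one-to-one outside a countable set. Hence $t'$ is not constant, and (E1) with Cauchy's inequality again gives (2.2).

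By (E2), (2.1) and (2.2), $U$ and $V$ have order zero. If $Z$ were $\mathbb C\setminus\{0\}$, then $U$ would be periodic and so bounded on a line, contrary to (E3). Thus $Z=\mathbb C$. ∎

A *half-strip* is a set $\{\mathrm{Re}\,u>x_0,\ |\mathrm{Im}\,u|<\eta\}$. A *germ* is a function on a real ray that extends holomorphically, for every $\eta$, to such a half-strip, with $x_0$ depending on $\eta$. Two germs are equal if they agree far to the right. Limits and order symbols for germs refer to $\mathrm{Re}\,u\to\infty$ and are uniform on each half-strip.

Put $K_j=\log L_j$. For large real $u$ define $\phi(u)=K_2(K_1^{-1}(u))$, using the increasing branch of $K_1$.

**Lemma 2.2**

The functions $\phi$ and $\phi^{-1}$ are germs, with $\phi'\to\alpha$ and $(\phi^{-1})'\to1/\alpha$. Moreover,

$$R_1(e^u)=R_2(e^{\phi(u)}). \tag{2.3}$$

*Proof:*

Let $s=K/K'$. Then $s'$ is bounded and $0\le(\log K')'\le C_0/s$. For small $\delta>0$, large $x$ and $|x'-x|\le\delta s(x)$, it follows that $x'\ge x/2$ and $K'(x')=K'(x)(1+O(\delta))$. Hence

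$$K(x\pm\delta s(x))=K(x)(1\pm\delta+O(\delta^2)).$$

Since $K_j$ is convex, $K_j'(x)$ lies between its difference quotients over the two intervals of length $\delta s(x)$ adjacent to $x$. Letting $x\to\infty$ and then $\delta\to0$ gives $K_j'\sim c_jK'$. As $1/K'=o(s)$, we obtain, for real $w$,

$$\frac{L_j(x+w/K'(x))}{L_j(x)}\to e^{c_jw}.$$

These entire functions of $w$ are locally uniformly bounded, because $|L_j(z)|\le L_j(\mathrm{Re}\,z)$. By Vitali's theorem they converge locally uniformly on $\mathbb C$. Their logarithms therefore converge to $c_jw$ on every disc, and are invertible there for large $x$.

It follows that $v\mapsto\phi(K_1(x)+v)-K_2(x)$ extends to any given disc about $0$ for large $x$, and converges there to $\alpha v$. Extensions of $\phi$ to two discs with real centres agree on the intersection, since they agree on its real points. This proves the claim for $\phi$, and the claim for $\phi^{-1}$ is symmetric. Equation (2.3) holds on a real ray by (1.1), and so holds for the germs. ∎

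## 3. MODELS WITH THE SAME COMPOUND DISTRIBUTION

### 3.1 *Symmetries close to the identity*

Let $F(u)=R_1(e^u)$. This function has period $2\pi i$ and is real on the lines $\mathrm{Im}\,u\in\pi\mathbb Z$. Since the coefficients of $R_1$ are non-negative,

$$|F(u)|\le F(\mathrm{Re}\,u),\qquad F'(x)>0\ \text{ for real } x. \tag{3.1}$$

Define the germs

$$T_1(u)=u+2\pi i,\qquad T_2(u)=\phi^{-1}(\phi(u)+2\pi i)=u+2\pi i/\alpha+o(1).$$

Let $\mathcal G$ be the group that they generate under composition. Products and powers in $\mathcal G$ denote composition. By (2.3), $F\circ g=F$ for every $g\in\mathcal G$. Each $g$ has the form $g(u)=u+i\tau(g)+o(1)$, where $\tau:\mathcal G\to\mathbb R$ is a homomorphism. Its kernel $\mathcal G_0$ contains all commutators.

**Lemma 3.1**

If $g\in\mathcal G_0$ is not the identity, then

$$g(u)=u+ib\,e^{-au}(1+o(1)), \tag{3.2}$$

where $2a$ is a positive integer and $b$ is real and non-zero.

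*Proof:*

Put $d(u)=g(u)-u$ and $\varepsilon(u)=\max_{|v-u|\le1}|d'(v)|$. Both tend to $0$.

*Step 1: the displacement is almost vertical on the lines $\mathrm{Im}\,u\in2\pi\mathbb Z$.* Fix an integer $j$ and let $u=x+2\pi ij$, with $x$ large. If $d(u)=0$, then $F\circ g=F$ and $F'(u)\ne0$ force $g$ to be the identity. Hence $d(u)\ne0$.

Let $u'=g^{-1}(u)$. Since $F(g(u))=F(u')=F(x)$, (3.1) gives $\mathrm{Re}\,g(u)\ge x$ and $\mathrm{Re}\,u'\ge x$. As $u-u'=d(u')$, this says that

$$\mathrm{Re}\,d(u')\le0\le\mathrm{Re}\,d(u).$$

Also $|d(u)-d(u')|\le\varepsilon(u)|d(u')|$. Thus $0\le\mathrm{Re}\,d(u)\le2\varepsilon(u)|d(u)|$ for large $x$. Far to the right on each of these lines we can therefore write

$$d(u)=\pm i|d(u)|e^{i\omega(u)},\qquad|\omega(u)|\le\pi\varepsilon(u), \tag{3.3}$$

where $\omega$ is real and smooth, and the sign is constant on the line.

*Step 2: reflection.* Let $\Sigma_j$ be the strip $2\pi(j-1)\le\mathrm{Im}\,u\le2\pi j$. The variable $\zeta=(-1)^je^{-u/2}$ maps its far right part onto the punctured half-disc $\{0<|\zeta|\le r_0,\ \mathrm{Im}\,\zeta\ge0\}$. Regard $\omega$ as a function on the punctured diameter. It tends to $0$ at the origin, and we take $r_0$ so small that $|\omega|\le\pi/8$. Define

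$$\Gamma(\zeta)=\frac1\pi\int_{-r_0}^{r_0}\frac{\omega(s)}{s-\zeta}\,ds,\qquad\mathrm{Im}\,\zeta>0.$$

The imaginary part of $\Gamma$ is the Poisson integral of $\omega$, so $|\mathrm{Im}\,\Gamma|\le\pi/8$. By Plemelj's formula, $\Gamma$ extends continuously to $(-r_0,0)\cup(0,r_0)$, where $\mathrm{Im}\,\Gamma=\omega$. Splitting the integral at $|s|=2r$ gives

$$|\Gamma(re^{i\chi})|\le o(\log(1/r))+C\log(2/\sin\chi),\qquad r\to0, \tag{3.4}$$

uniformly for $0<\chi<\pi$.

By (3.3), the function $D=-i\,d\,e^{-\Gamma}$ is real on the punctured diameter. It extends by reflection to a punctured disc. By (3.4), the mean of $\log^+|D|$ on $|\zeta|=r$ is $o(\log(1/r))$. The principal part of $D$ is thus an entire function of $1/\zeta$ whose Nevanlinna characteristic is $o(\log(1/r))$, and so it vanishes. Consequently, on $\Sigma_j$,

$$d=ib_j\zeta^{m_j}e^{\Gamma(\zeta)}(1+O(\zeta)), \tag{3.5}$$

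where $m_j\ge0$ is an integer and $b_j$ is real and non-zero. On the middle line of $\Sigma_j$, (3.4) gives $|d(u)|=\exp\{-m_jx/2+o(x)\}$, where $x=\mathrm{Re}\,u$.

*Step 3: the integers $m_j$ are equal.* Suppose that $d=O(e^{-\beta x})$ on a line $\mathrm{Im}\,u=y_0$, with $\beta>0$. For any $\eta>0$, the function

$$\log|d(x+iy)|+\beta x\,(1-|y-y_0|/\eta)$$

is subharmonic far to the right in each of the strips $0<\pm(y-y_0)<\eta$. It is bounded above on the boundaries of these two regions and is at most $O(x)$ inside. By the Phragmén–Lindelöf principle it is bounded above.

As $\eta$ is arbitrary, $d=O(e^{-\beta'x})$ on every half-strip, for every $\beta'<\beta$. Comparing the middle lines shows that all the $m_j$ have a common value $m$.

*Step 4: $m\ne0$.* Suppose that $m=0$. By (3.5), far to the right in $\Sigma_0\cup\Sigma_1$, the vector $d$ is non-zero and makes an angle of at most $\pi/4$ with a fixed vertical direction. We treat the upward direction; the downward one is handled in the same way in $\Sigma_0$. Thus there is $x_1$ such that $\mathrm{Im}\,d>0$ and $|\mathrm{Re}\,d|\le\mathrm{Im}\,d$ on $\Sigma_1\cap\{\mathrm{Re}\,u\ge x_1\}$.

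We claim that every iterate $g^l$, $l\ge0$, is defined near the ray $I=(x_1+\pi,\infty)$ and satisfies

$$|\mathrm{Re}\,g^l(x)-x|\le\mathrm{Im}\,g^l(x)<\pi,\qquad x\in I. \tag{3.6}$$

This is clear for $l=0$. If it holds for $l$, then $g^{l+1}$ is defined near $I$ and satisfies the first inequality. Suppose that the second fails. Since $\mathrm{Im}\,g^{l+1}(x)\to0$ as $x\to\infty$, some point $u_*=g^{l+1}(x_*)$, with $x_*\in I$, lies on the line $\mathrm{Im}\,u=\pi$.

From $F\circ g^{l+1}=F$ and $F'(x_*)>0$ we get $F'(u_*)\ne0$. Near $u_*$, therefore, $F$ is real only on that line. But $F$ is real on the curve $g^{l+1}(I)$. Hence $\mathrm{Im}\,g^{l+1}(x)=\pi$ near $x_*$, and by analyticity on all of $I$. This contradicts its limit $0$ and proves (3.6).

By (3.6), the orbit of a point of $I$ stays in a compact set on which $\mathrm{Im}\,d$ has a positive lower bound. The imaginary parts along the orbit then tend to infinity, contrary to (3.6). Hence $m\ge1$.

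*Step 5: the leading term.* By step 3, $d$ and $\varepsilon$ decay exponentially on every half-strip. By (3.3), $\omega(s)=O(|s|^\delta)$ for some $\delta>0$. Dominated convergence shows that $\Gamma(ir)$ tends to the real number $\pi^{-1}\int\omega(s)s^{-1}ds$ as $r\to0$.

By (3.5), $e^{mu/2}d(u)$ therefore has a non-zero, purely imaginary limit along the middle line of each $\Sigma_j$. The Phragmén–Lindelöf principle bounds this function between any two middle lines. Vitali's theorem, applied to its horizontal translates, then gives uniform convergence on every half-strip. This is (3.2), with $a=m/2$. ∎

### 3.2 *The group of symmetries*

The fact that $b$ is real restricts the group severely.

**Lemma 3.2**

Suppose that $\mathcal G_0$ is not trivial. Then the exponent $a$ in (3.2) is the same for all its elements other than the identity. With $b(\mathrm{id})=0$, the map $b:\mathcal G_0\to\mathbb R$ is a one-to-one homomorphism. For $h\in\mathcal G$, the number $\sigma(h)=e^{-ia\tau(h)}$ equals $\pm1$, and

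$$b(h^{-1}gh)=\sigma(h)\,b(g),\qquad g\in\mathcal G_0. \tag{3.7}$$

*Proof:*

Let $g_1,g_2$ satisfy (3.2) with exponents $a_1\ne a_2$ and coefficients $b_1,b_2$, and put $d_j(u)=g_j(u)-u$. By Cauchy's formula, $d_j'=-a_jd_j(1+o(1))$. Hence

$$g_1g_2(u)-g_2g_1(u)=[d_1(u+d_2(u))-d_1(u)]-[d_2(u+d_1(u))-d_2(u)]=(a_1-a_2)b_1b_2\,e^{-(a_1+a_2)u}(1+o(1)).$$

The displacement of $(g_2g_1)^{-1}g_1g_2\in\mathcal G_0$ has the same leading term. Its coefficient is real and non-zero, while lemma 3.1 requires it to be imaginary. So there is only one exponent.

The coefficients of $e^{-au}$ add under composition. Thus $b$ is a homomorphism, and it vanishes only at the identity. Finally, $h'\to1$ gives

$$h^{-1}gh(u)=u+ib(g)e^{-ia\tau(h)}e^{-au}(1+o(1)).$$

By lemma 3.1, $e^{-ia\tau(h)}$ is real, and (3.7) follows. ∎

In particular, $\mathcal G_0$ has no element of finite order other than the identity, and any $h$ with $\sigma(h)=1$ commutes with all of $\mathcal G_0$.

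**Lemma 3.3**

There are positive integers $\nu,\nu'$ such that $T_1^\nu=T_2^{\nu'}$ and $\alpha=\nu'/\nu$.

*Proof:*

We first show that $T_1^2$ and $T_2^2$ commute. This is clear if $\mathcal G_0$ is trivial. Otherwise $\sigma(T_2)=\pm1$ shows that $2a/\alpha$ is an integer, so $\alpha=q/p$ for some positive integers $p,q$. Both squares commute with $\mathcal G_0$, which contains $T_2^{-2q}T_1^{2p}$. Hence $T_1^2$ commutes with $T_2^{2q}$. Write $T_1^2T_2^2T_1^{-2}=kT_2^2$, with $k\in\mathcal G_0$. Taking $q$th powers gives $k^q=\mathrm{id}$, and so $k=\mathrm{id}$.

It follows that $T_2^{\pm2}(u)-u$ has period $4\pi i$. As it also has a limit, it is a holomorphic function of $e^{-u/2}$ near $0$. Thus $T_2^{\pm2}$ extend to a whole right half-plane, on which, uniformly,

$$T_2^{\pm2}(u)=u\pm4\pi i/\alpha+O(e^{-\mathrm{Re}\,u/2}). \tag{3.8}$$

Next we show that, for all large $\xi$, $\phi$ extends holomorphically to

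$$\Omega_\xi=\{\mathrm{Re}\,u>\xi-1,\ |\mathrm{Im}\,u|<e^{\xi/4}\}.$$

For $u\in\Omega_\xi$ choose an integer $j$ with $|\mathrm{Im}\,u-4\pi j/\alpha|<4\pi/\alpha$. Then $j=O(e^{\xi/4})$. By (3.8), $T_2^{-2j}(u)$ is defined and differs from $u-4\pi ij/\alpha$ by $O(e^{-\xi/4})$. It therefore lies in a fixed half-strip, and we may set

$$\phi(u)=\phi(T_2^{-2j}(u))+4\pi ij.$$

Two admissible values of $j$ give the same result, because $\phi\circ T_2^2=\phi+4\pi i$ on that half-strip. This defines the extension.

Now take $t,U,V$ from lemma 2.1. By (E3), there are arbitrarily large $r$ with $|U|\ge r^{1/2}$ on the circle $|w|=r$. By Hadamard's theorem, $U(w)=Cw^l\prod_k(1-w/w_k)$, where $\sum_k|w_k|^{-1/10}<\infty$. Along an arc of the circle, the argument of the $k$th factor changes by at most $2\pi$, and by at most $\pi r/|w_k|$ if $|w_k|>2r$. In either case the change is at most $2\pi(2r/|w_k|)^{1/10}$. The change in $\arg U$ along any arc is therefore $O(r^{1/10})$.

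Since $L_1(x)\to\infty$, we have $|t(x)|\to\infty$ as $x\to+\infty$. Choose $x_r>0$ with $|t(x_r)|=r$, so that $x_r\to\infty$ with $r$. The identity

$$V(w)=\exp\phi(\log U(w)) \tag{3.9}$$

holds at $w=t(x)$ for real $x$ near $x_r$, with the real logarithm. Hence it holds in a neighbourhood of $t(x_r)$.

Continue (3.9) once round the circle. With $\xi=\frac12\log r$ and $r$ large, the values of $\log U$ stay in $\Omega_\xi$, because $e^{\xi/4}=r^{1/8}$. The left side returns to its initial value. The logarithm increases by $2\pi i\nu$, where $\nu$ is the number of zeros of $U$ inside the circle. We have $\nu\ge1$ for large $r$, since $U$ is non-constant and of order zero. Thus

$$\phi(u+2\pi i\nu)=\phi(u)+2\pi i\nu'$$

near $u=K_1(x_r)$, for some integer $\nu'$. This identity continues to the right within $\Omega_\xi$, and so holds for the germs. It says that $T_1^\nu=T_2^{\nu'}$, and $\phi'\to\alpha$ gives $\nu'=\alpha\nu$. ∎

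From now on write $\alpha=q/p$, with $p$ and $q$ coprime positive integers.

**Lemma 3.4**

There is $T\in\mathcal G$ such that $T^q=T_1$ and $T^p=T_2$.

*Proof:*

Suppose that $k=T_1T_2T_1^{-1}T_2^{-1}$ is not the identity. Then lemma 3.2 applies.

If $\sigma(T_2)=1$, then $T_2$ commutes with $k$. Raise $T_1T_2T_1^{-1}=kT_2$ to the power $\nu'$. Since $T_2^{\nu'}=T_1^\nu$ commutes with $T_1$, this gives $k^{\nu'}=\mathrm{id}$, which is impossible. The case $\sigma(T_1)=1$ is symmetric.

It remains to consider $\sigma(T_1)=\sigma(T_2)=-1$. Put $g^*(u)=\overline{g(\bar u)}$. This operation respects composition, and $T_j^*=T_j^{-1}$ because $\phi$ is real on the real axis. Hence

$$k^*=T_1^{-1}T_2^{-1}T_1T_2=(T_2T_1)^{-1}k\,(T_2T_1).$$

By (3.7), $b(k^*)=b(k)$. By (3.2), $b(k^*)=-b(k)$. So $b(k)=0$, again a contradiction.

Thus $\mathcal G$ is abelian. By lemma 3.3, the element $T_1^pT_2^{-q}$ of $\mathcal G_0$ has finite order, so $T_1^p=T_2^q$. Choose integers $j,l$ with $jp+lq=1$ and take $T=T_2^jT_1^l$. ∎

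### 3.3 *The classification*

Let $C_n$ denote the Chebyshev polynomial, defined by $C_n(\cos\chi)=\cos n\chi$. We call two polynomials a *Ritt pair* if, in some order, they have one of the forms

$$\big(w^n,\ w^rG(w^n)\big)\qquad\text{or}\qquad\big(C_n(w),\ C_r(w)\big),$$

where $G$ is a polynomial and $n,r$ are coprime.

Ritt's second theorem (Ritt, 1922; see Schinzel, 2000) states the following. Suppose that polynomials satisfy $A\circ U=B\circ V$, where $\deg A=\deg V$ and $\deg B=\deg U$ are coprime. Then $(U,V)$ becomes a Ritt pair after a common affine change of variable and separate affine changes of the values. If one degree is $1$, this holds trivially with $n=1$.

**Theorem 3.1**

Let two models satisfy assumptions 1-3 with the same $K$. They have the same compound distribution if and only if $c_1/c_2=p/q$ for coprime positive integers $p,q$, and

$$A(L_1)=B(L_2),\qquad R_1=H\circ A,\qquad R_2=H\circ B, \tag{3.10}$$

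for an entire function $H$ and polynomials $A,B$ of degrees $q,p$.

In that case there are an entire function $t$ and a Ritt pair $(U,V)$, of degrees $p,q$, such that $L_1$ and $L_2$ are affine functions of $U\circ t$ and $V\circ t$, respectively.

*Proof:*

Clearly (3.10) implies (1.1). Conversely, assume (1.1). The ratio $c_1/c_2$ is rational by lemma 3.3. With $T$ as in lemma 3.4, put

$$J(u)=\exp\sum_{j=0}^{q-1}T^j(u).$$

Since $T^q(u)=u+2\pi i$, we have $J\circ T=J$. So $J$ is invariant under $T_1$ and $T_2$, which means that $J$ and $J\circ\phi^{-1}$ have period $2\pi i$. Hence

$$J(u)=\tilde A(e^u)=\tilde B(e^{\phi(u)}),$$

with $\tilde A,\tilde B$ holomorphic outside a disc. Since $\log|J(u)|\sim q\,\mathrm{Re}\,u\sim p\,\mathrm{Re}\,\phi(u)$, they have poles of orders $q$ and $p$ at infinity. Let $A$ and $B$ be their polynomial parts. Then

$$A(L_1(x))-B(L_2(x))\to0,\qquad x\to+\infty.$$

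With $t,U,V$ from lemma 2.1, the entire function $A\circ U-B\circ V$ has order zero. It tends to $0$ along the path $t(x)$, which meets every large circle. By (E3) it is constant, and so it is zero. This proves the first identity in (3.10).

The germ $A(e^u)=B(e^{\phi(u)})$ is invariant under $T_1$ and $T_2$, and hence under $T$. As $\tau(T)=2\pi/q$, the numbers $e^{T^j(u)}$, $0\le j<q$, are distinct for large real $u$. They are therefore all the roots of $A(w)=A(e^u)$. The function $R_1$ takes the same value at each of them, because $F\circ T=F$. The entire function

$$H(v)=\frac1q\sum_{A(w)=v}R_1(w),$$

with roots counted according to multiplicity, thus satisfies $R_1=H\circ A$ on a ray, and hence everywhere. Then $R_2(L_2)=H(A(L_1))=H(B(L_2))$, so $R_2=H\circ B$.

Finally, $(U,V)$ is proper and $A\circ U=B\circ V$. Hence $U$ and $V$ are each proper, and so are polynomials, with $q\deg U=p\deg V$. For all but countably many $w$, the $\deg U$ points of $U^{-1}(w)$ have distinct images under $V$, and these images are roots of $B(\cdot)=A(w)$. So $\deg U\le p$. Coprimality gives $\deg U=p$ and $\deg V=q$, and Ritt's second theorem completes the proof. ∎

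## 4. NONPARAMETRIC IDENTIFICATION AND ESTIMATION

### 4.1 *Identification of both distributions*

Any information that forces $p=q=1$ removes all ambiguity.

**Theorem 4.1**

Let two models satisfy assumptions 1-3 with the same $K$ and have the same compound distribution. Then they have the same event distribution and the same compounding distribution, provided that one of the following holds.

1. The tail constants are equal.
2. For $j=1,2$, $\log L_j(x)=c_jK(x)+\gamma\log x+o(\log x)$, with the same $\gamma\ne0$.
3. Both event distributions are mixed Poisson.

*Proof:*

Suppose first that $p=q=1$, as in case 1. By (3.10), $L_2=\beta L_1+\beta'$ for constants $\beta,\beta'$. Neither compounding distribution has an atom at $0$, so $\beta'=0$. Setting $z=0$ gives $\beta=1$, and (1.1) then gives $R_1=R_2$.

In case 2, (3.10) shows that $q\log L_1(x)-p\log L_2(x)$ is bounded as $x\to\infty$. Since $qc_1=pc_2$, we get $(q-p)\gamma=0$. Hence $p=q=1$.

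In case 3, $R_1(w)=Ee^{\Lambda(w-1)}$, where $\Lambda\ge0$ is not almost surely zero. So $R_1$ is strictly increasing on the whole real line, and $|R_1(w)|\le R_1(\mathrm{Re}\,w)$. If $q\ge2$ and $w$ is large and real, the equation $A(w')=A(w)$ has a root $w'\sim e^{2\pi i/q}w$. Then

$$R_1(w)=R_1(w')\le R_1(\mathrm{Re}\,w')<R_1(w),$$

which is impossible. Hence $q=1$, and likewise $p=1$. ∎

By case 1 and theorem 3.1, for a given $K$ at most countably many models satisfying assumptions 1-3 share a compound distribution, and at most one has a given tail constant.

Section 4 of Bakouch and Severini (2009) concerns summands in $\{1,\ldots,M\}$. Case 1 shows that, when $M$ is known and $\Pr(X=M)>0$, identification holds with their parametric family for $N$ replaced by the whole class in assumption 1.

Case 2 needs no knowledge of $c$. If $X$ is bounded, with a bounded density that stays away from zero near its upper endpoint $M>0$, then $\log L(x)=Mx-\log x+O(1)$. These models are thus identified with $M$ unknown.

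Case 3, applied to finitely supported positive integer summands, is the identification theorem of Klonecki (1970).

### 4.2 *Consistent estimation*

A standard minimum distance construction turns theorem 4.1 into an estimator of both distributions. We give it for two classes of bounded summands.

**Assumption 4**

$E\exp\{\delta N\log(1+N)\}<\infty$ for some unknown $\delta>0$. The compounding distribution belongs to a specified one of the following classes.

1. Distributions on $\{1,\ldots,M\}$ with $\Pr(X=M)>0$, where $M$ is known.
2. Distributions with bounded support and a bounded density, which is bounded away from zero near the unknown upper endpoint $M>0$.

Assumption 4 implies assumptions 1-3 with $K(x)=x$. Its condition on $N$ holds, for example, for all bounded counts and all Poisson mixtures with bounded mixing variable.

Let $\mathcal M_m$ be the set of models with $E\exp\{m^{-1}N\log(1+N)\}\le m$ and $\Pr(N=0)\le1-1/m$ that also satisfy the following. In class 1, $\Pr(X=M)\ge1/m$. In class 2, for some $M\in[1/m,m]$, the density vanishes outside $[-m,M]$, is at most $m$, and is at least $1/m$ on $(M-1/m,M)$. These sets increase with $m$, exhaust the models in assumption 4, and are compact for weak convergence.

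Let $Y_1,\ldots,Y_n$ be independent copies of $S_N$. The *discrepancy* of a model is the Lévy distance between its compound distribution and the empirical distribution of the sample. Let $\hat m$ be the least $m$ for which some model in $\mathcal M_m$ has discrepancy at most $n^{-1/2}\log n$. The estimator is a measurably chosen minimizer of the discrepancy over $\mathcal M_{\hat m}$. If there is no such $m$, it is any fixed model.

**Theorem 4.2**

Under assumption 4, with probability one, the estimated event and compounding distributions converge weakly to the true ones, and their means converge to $EN$ and $EX$.

*Proof:*

Let the true model lie in $\mathcal M_{m_0}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely its discrepancy is at most $n^{-1/2}\log n$ for all large $n$. For such $n$ the estimator lies in $\mathcal M_{m_0}$, and its compound distribution is within $2n^{-1/2}\log n$ of the true one.

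The map from a model to its compound distribution is continuous, as characteristic functions show. By cases 1 and 2 of theorem 4.1, it is one-to-one on the compact set $\mathcal M_{m_0}$. Its inverse on the image is therefore continuous, which gives weak convergence. The means converge because $N$ and $X$ are uniformly integrable over $\mathcal M_{m_0}$. ∎

### 4.3 *Sharpness of the results*

**Both types of Ritt pair occur.** Put $s=e^z$. For a polynomial probability generating function $G$ and coprime $n,r\ge1$, equation (1.1) holds with

$$L_1=s^n,\qquad R_1(w)=w^rG(w)^n,\qquad L_2=s^rG(s^n),\qquad R_2(w)=w^n.$$

For $n=2$, $r=1$ and $G(w)=(1+w)/2$, both models have $EX=EN=2$. So the two means cannot take the place of the tail constant in theorem 4.1.

For the second type, the polynomial $C_n(1+w)$ has non-negative coefficients and constant term $1$. Hence

$$L_1=\frac{C_p(1+s)-1}{C_p(2)-1},\qquad R_1(w)=\frac{C_q\big(1+(C_p(2)-1)w\big)}{C_{pq}(2)}$$

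define a model. Its compound transform is $C_{pq}(1+s)/C_{pq}(2)$, which does not change when $p$ and $q$ are interchanged.

**Assumption 1 cannot be reduced to a single value of $\rho$.** Fix $0<\beta<1$. Let $P(s)=(1-\beta)/(1-\beta s)$ and $Q_a(s)=(1-a)s+as^2$. For small $a>0$, the branch of $Q_a^{-1}$ that fixes $0$ is holomorphic on $|w|\le2/\beta$, and it tends uniformly to the identity as $a\to0$.

In this disc, $R_a=P\circ Q_a^{-1}$ has one simple pole, at $w_a=Q_a(1/\beta)$. Thus

$$R_a(w)=\frac{\kappa_a}{1-w/w_a}+E_a(w),$$

where $\kappa_a\to1-\beta$, $w_a\to1/\beta$, and the holomorphic function $E_a$ tends uniformly to $0$. By Cauchy's inequality, the $k$th coefficient of $R_a$ is at least $\kappa_aw_a^{-k}-\|E_a\|_{2/\beta}(\beta/2)^k$. This is positive for all $k$ once $a$ is small.

So one geometric distribution arises from a continuum of models with summands in $\{1,2\}$ and tail constant $2$. Their counts satisfy $E\rho^N<\infty$ for every $\rho<1/\beta$, and $\beta$ can be arbitrarily small.

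**Assumption 2 cannot be reduced to a single value of $C$.** Put $s=e^{\delta z}$, with $\delta>0$. The classical identity $e^{w}\circ(w+e^w)=(we^w)\circ e^w$ suggests the choice

$$L_1=\tfrac12(s+e^{s-1}),\qquad R_1(w)=e^{2(w-1)},\qquad L_2=e^{s-1},\qquad R_2(w)=we^{w-1}.$$

Both compound transforms equal $\exp(s+e^{s-1}-2)$. The two models remain different after zero summands are discarded, because $L_1$ is not an affine function of $L_2$. Assumptions 1 and 3 hold, with $K(x)=e^{\delta x}$ and $c_1=c_2=1$. The bound in assumption 2 holds for every $C<1/\delta$, and $\delta$ can be arbitrarily small.

**Remark 4.1.**

Assumption 3 serves to define the tail constant and to obtain lemma 2.2. We have not classified the solutions of (1.1) whose summands have irregular tails, or tails governed by different functions $K$. Theorem 4.2 gives consistency only, and no rate of convergence is claimed.

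## SUMMARY

*Identification of both distributions in random sum models with light, regular tails*

We consider random sums whose counts have all exponential moments and whose non-zero summands have tails lighter than Poisson tails, with cumulant generating function asymptotic to $cK(x)$ for a fixed regular function $K$. Within this class, we determine all pairs of models with the same compound distribution. Their constants $c$ have a rational ratio, and the coincidence comes from one of Ritt's polynomial identities. Consequently, the distribution of the sum and the number $c$ determine the distributions of both the count and the summand. For bounded summands, $c$ is the upper endpoint, assumed positive. Examples show that uniqueness fails for geometric tails of the count and for Poisson tails of the summand. Strongly consistent estimators of both distributions are given for two classes of bounded summands, when the count has a tail at most of Poisson type.
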